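# Matrix Multipliers, Convex Lifts, and Hidden Convexity in Smooth Convexlike Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a smooth finite-dimensional convexlike problem, ordered by nonnegative orthants, is the restriction of a smooth strongly convex problem with the same Lagrangian minimizers. Along a compact set of nondegenerate interior solutions, this happens if and only if a second-order condition holds for matrix-valued multipliers. Admitting geodesically convex problems does not enlarge the class. At such solutions the condition is automatic when there are at most three objectives and inequality constraints in total, and it can fail when there are four. We also give a convexlike polynomial program in two variables whose value function is not that of any strongly convex program with Lipschitz gradients in any Hilbert space.

## 1. INTRODUCTION

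Lagrange duality does not need convex data. It needs a convex set of values, and this is the content of the convexlike conditions that go back to Fan [8]. Familiar convexlike problems, however, are often convex problems in disguise. They become convex after a change of variables, the addition of variables, or a change of metric. It is therefore natural to ask what convexlikeness adds to convexity once these operations are allowed.

Several lines of work bear on this question. Li and Chen [13] obtained multiplier, saddle point, and duality theorems for set-valued problems with inequality and equality constraints under a subconvexlike assumption. They stressed that it is much wider than cone-convexity, and Yang, Li, and Wang [15] weakened assumptions of this type further. Ben-Tal and Teboulle [4] found convex reformulations of certain nonconvex quadratic programs, and Rapcsák [14] developed geodesic convexity for nonlinear programming. Craven [6] gave second-order conditions for local invexity in the sense of Hanson [12]. In the strict case they amount to System 1 below, and they are the closest earlier result known to us. Lifts of convex sets are surveyed in [9]. Hamada et al. [11] proposed finding transformations that make a multiobjective problem strongly convex without substantially changing its Pareto set.

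These works do not decide which convexlike problems are convex in disguise. Without smoothness the question is empty, since one can minimize coordinate functions over the convex set of values. The real question is whether a *smooth* convexlike problem has a *smooth* convex model.

We answer it for finite-dimensional problems with smooth single-valued data and orthant orderings, at nondegenerate solutions. Section 3 shows that nondegeneracy is forced if the assumption of Li and Chen survives small perturbations, provided the solution is interior and the equality constraints have independent gradients.

The main result is Theorem 1. Along any compact set of nondegenerate points, a global strongly convex model exists exactly when a pointwise second-order condition holds for matrix multipliers. The same condition characterizes geodesically convex models on Riemannian manifolds of arbitrary dimension. Theorems 2 and 3 show that, in two or more variables, the gradients alone guarantee this condition exactly when the cone of ordinary multipliers is simplicial. Theorem 4 shows that, for inequality constraints and under a rank and positivity hypothesis, the obstruction is visible in the value function itself. It then excludes all strongly convex models with Lipschitz gradients, however their variables are related to the original ones. Our positive results are existence theorems, and we make no claim about computing the models efficiently.

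## 2. NOTATIONS AND PRELIMINARIES

Smooth means $C^\infty$. Vectors are compared componentwise, $\mathbf 1=(1,\dots,1)$, and multipliers are row vectors. For symmetric matrices we write $\langle S,S'\rangle=\operatorname{tr}(SS')$ and $S[v]=v^TSv$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. A cone is *simplicial* if it is generated by linearly independent vectors. For a smooth map $\Phi$, put
$$r_\Phi(x,y)=\Phi(y)-\Phi(x)-D\Phi(x)(y-x).$$
By Taylor's formula, each component of $r_\Phi$ has the form $E(x,y)[y-x]$ with $E$ continuous.

Throughout, $X_0\subset R^d$ is compact, and $f:R^d\to R^m$ and $h:R^d\to R^l$ are smooth. Here $1\le p\le m$, $l\ge0$, and $m+l\ge2$. Consider the problem
$$\begin{cases}R^p_+\text{-min}&(f_1(x),\dots,f_p(x))\\ \text{s.t.}&f_i(x)\le0\quad(p<i\le m)\\&h(x)=0,\quad x\in X_0.\end{cases}\tag{VP}$$
Its Lagrangians are $L_{\lambda,\xi}=\lambda f+\xi h$ with $\lambda\in R^m_+$ and $\xi\in R^l$. The *multiplier cone* at $x$ is
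$$\Lambda(x)=\{(\lambda,\xi)\in R^m_+\times R^l:\lambda Df(x)+\xi Dh(x)=0\}.$$
We do not impose complementary slackness here, so that all right-hand sides are treated together.

When $l=0$, the *upper image* is $K(f)=f(X_0)+R^m_+$. For $p=1$ it is, up to the order of coordinates, the epigraph of the value function of (VP). For a map $g:M\to R^m$ we put $K(g)=g(M)+R^m_+$.

**DEFINITION 1.** A point $x\in\operatorname{int}X_0$ is *nondegenerate* if $Dh(x)$ has rank $l$, $\Lambda(x)\ne\{0\}$, and for each nonzero $(\lambda,\xi)\in\Lambda(x)$ the point $x$ is the only minimizer of $L_{\lambda,\xi}$ on $X_0$ and $D^2L_{\lambda,\xi}(x)\succ0$.

**DEFINITION 2.** A *Riemannian lift* of $(f,h)$ along a set $P\subset X_0$ consists of a Riemannian manifold $M$ and smooth maps $\iota:R^d\to M$, $g:M\to R^m$, $k:M\to R^l$ such that

(i) $g\circ\iota=f$ and $k\circ\iota=h$ on $X_0$;

(ii) $\operatorname{Hess}g_i\succ0$ and $\operatorname{Hess}k_j=0$ on $M$;

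(iii) $\iota(x)$ minimizes $\lambda g+\xi k$ on $M$ whenever $x\in P$ and $(\lambda,\xi)\in\Lambda(x)$.

The lift is *Euclidean* if $M=R^n$, $\iota$ is an embedding, $k$ is linear, and $cI\preceq D^2g_i\preceq c^{-1}I$ for some $c>0$.

Thus a lift is a convex relaxation which is exact along $P$. A Lagrange multiplier certifying a solution $x\in P$ of (VP) also certifies $\iota(x)$ for the lifted problem.

The following notation eliminates the equality constraints. Where $Dh(x)$ has rank $l$, set
$$J=Dh^T(Dh\,Dh^T)^{-1},\qquad \Pi=I-J\,Dh,\qquad B=Df\,\Pi,$$
$$e(x,y)=r_f(x,y)-Df(x)J(x)\,r_h(x,y).$$
For $l=0$ this means $B=Df$ and $e=r_f$. Since $I=\Pi+J\,Dh$,
$$\lambda Df+\xi Dh=0\iff\lambda B=0\ \text{ and }\ \xi=-\lambda Df\,J.\tag1$$
In particular, nonzero elements of $\Lambda(x)$ have $\lambda\neq0$. For $(\lambda,\xi)\in\Lambda(x)$ we have
$$\lambda e(x,y)=L_{\lambda,\xi}(y)-L_{\lambda,\xi}(x).\tag2$$

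## 3. ASSUMPTIONS, NONDEGENERACY, AND AN ALTERNATIVE THEOREM

We use three assumptions. For our data, the first is the convexity assumption of [13], in which the $\varepsilon$ can be dropped by compactness.

(A1) *Convexity.* The set $(f,h)(X_0)+R^m_+\times\{0\}$ is convex.

(S) *Stability.* (A1) holds for all smooth data sufficiently close to $(f,h)$ in the $C^2$ norm on a fixed ball containing $X_0$.

(R) *Regularity.* $l=0$, and for every nonzero $\lambda\ge0$ the function $\lambda f$ has exactly one minimizer $x(\lambda)$ on $X_0$. This point lies in $\operatorname{int}X_0$, and $D^2(\lambda f)(x(\lambda))\succ0$.

**PROPOSITION 1.** (i) *Assume* (S). *Let $x\in\operatorname{int}X_0$ and $\operatorname{rank}Dh(x)=l$. If $x$ minimizes a Lagrangian with $\lambda\ne0$, in particular if $x$ is a weak efficient solution of* (VP), *then $x$ is nondegenerate.*

(ii) *Let $l=0$. Then* (R) *holds if and only if* (S) *holds and every $\lambda f$, $0\neq\lambda\ge0$, has a minimizer in $\operatorname{int}X_0$. In that case $P_f=\{x(\lambda):0\ne\lambda\ge0\}$ is a compact set of nondegenerate points.*

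*Proof.* (i) Let $L=L_{\lambda,\xi}$, $\lambda\ne0$, have a minimizer $x_1\in\operatorname{int}X_0$. We first show that $x_1$ is the only minimizer and that $D^2L(x_1)\succ0$. Suppose otherwise. Choose $\theta\in R^m$ with $\lambda\theta=1$, so that adding $\theta\psi$ to $f$ adds $\psi$ to $L$. We make several arbitrarily small perturbations.

If $D^2L(x_1)$ is singular, let $q$ be the second-order Taylor polynomial of $L$ at $x_1$. Replace $L$ by $(1-\chi_t)L+\chi_tq$, where $\chi_t(y)=\chi((y-x_1)/t)$ and $\chi$ is a cutoff equal to $1$ near $0$. The change is $O(t)$ in $C^2$, and the new function has a segment of minimizers. So we may assume that there is a second minimizer $x_2$.

After adding a small positive multiple of $|y-x_1|^2|y-x_2|^2$ to $L$, there are no others. Since $m+l\ge2$, some nonzero vector is annihilated by $(\lambda,\xi)$. Adding this vector times a small bump function to $(f,h)$, we can make the values $u_j=(f,h)(x_j)$ different without changing $L$. After relabeling, $u_1-u_2\notin Q:=R^m_+\times\{0\}$.

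Take a smooth $\beta$ with $0\le\beta\le1$, $\beta(x_2)=1$, and $\beta=0$ near $x_1$. By (S), for small $\delta>0$ the data $(f-\delta\beta\theta,h)$ satisfy (A1). Hence there is $y_\delta\in X_0$ with
$$\tfrac12\big(u_1+u_2-\delta(\theta,0)\big)-\big(f(y_\delta)-\delta\beta(y_\delta)\theta,\ h(y_\delta)\big)\in Q.$$
Applying $(\lambda,\xi)$ gives $L(y_\delta)-\delta\beta(y_\delta)\le\min L-\delta/2$. Thus $\beta(y_\delta)\ge1/2$ and $L(y_\delta)\to\min L$, so $y_\delta\to x_2$. In the limit $u_1-u_2\in Q$, a contradiction.

Now let $x$ minimize $L_{\mu_0}$, where $\mu_0\in\Lambda(x)$ is nonzero, and let $\mu_1\in\Lambda(x)$ be any nonzero element. By (1), every $\mu_t=(1-t)\mu_0+t\mu_1$, $0\le t\le1$, has a nonzero $\lambda$-part. The set of $t$ for which $x$ minimizes $L_{\mu_t}$ is closed. It is also open, because at such a $t$ the minimum is unique with positive definite Hessian, and $x$ remains critical when $t$ changes. Hence it is $[0,1]$, and $x$ is nondegenerate.

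Finally, a weak efficient solution minimizes a Lagrangian with a nonzero multiplier, by the finite-dimensional case of [13, Theorem 1]. Then $\lambda\ne0$ by (1).

(ii) The "if" part follows from (i). Assume (R). Every point of the closed convex set $\operatorname{conv}f(X_0)+R^m_+$ dominates a boundary point $z$. Write $z=\sum t_jf(x_j)+z'$ with $t_j>0$, $\sum t_j=1$, and $z'\ge0$. Let $\lambda\ge0$ support the set at $z$. Each $x_j$ minimizes $\lambda f$, so $z\ge f(x(\lambda))$. Thus this convex set equals $K(f)$, which proves (A1).

By compactness of $X_0$ and of the simplex of normalized $\lambda$, condition (R) persists under small $C^2$ perturbations, and $x(\cdot)$ is continuous. This gives (S) and the compactness of $P_f$. Nondegeneracy follows from (i). ∎

*Remark 1.* A smooth coercive function on $R^d$ whose critical points all have positive definite Hessians has exactly one critical point. Indeed, their basins under the negative gradient flow are open and disjoint, and they cover $R^d$. We shall use this to verify (R).

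**DEFINITION 3.** A *matrix multiplier* at $x$ is a family $(S,T)$ of symmetric $d\times d$ matrices $S_1,\dots,S_m\succeq0$ and $T_1,\dots,T_l$ such that
$$\sum_i\partial_af_i(x)\,S_i+\sum_j\partial_ah_j(x)\,T_j=0,\qquad a=1,\dots,d.$$
Its *value* is
$$\sigma(S,T)=\sum_i\langle S_i,D^2f_i(x)\rangle+\sum_j\langle T_j,D^2h_j(x)\rangle.$$

Our criterion is the following pointwise semidefinite condition.

(M) *Matrix Multiplier Condition at $x$.* Every nonzero matrix multiplier at $x$ has positive value.

Taking $S_i=\lambda_ivv^T$ and $T_j=\xi_jvv^T$ shows that (M) implies $D^2L_{\lambda,\xi}(x)\succ0$ for all nonzero $(\lambda,\xi)\in\Lambda(x)$. For $d=1$ the two conditions coincide.

Let $\operatorname{rank}Dh(x)=l$, and let $H_i$ be the Hessian of $e_i(x,\cdot)$ at $x$. Consider two systems.

*System 1.* There are symmetric matrices $\Gamma_1,\dots,\Gamma_d$ with $H_i-\sum_aB_{ia}(x)\Gamma_a\succ0$ for all $i$.

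*System 2.* There is a nonzero matrix multiplier at $x$ with $\sigma(S,T)\le0$.

**PROPOSITION 2** (Alternative Theorem). *Exactly one of the two systems has a solution.*

*Proof.* Apply (1) entry by entry. Matrix multipliers correspond to families $S_i\succeq0$ with $\sum_iB_{ia}S_i=0$ for all $a$, and their value is $\sum_i\langle S_i,H_i\rangle$. So the systems cannot both be solvable.

If System 1 is unsolvable, separate the affine set of all families $(H_i-\sum_aB_{ia}\Gamma_a)_i$ from the open cone of positive definite families. This gives a nonzero family $S_i\succeq0$ with $\sum_i\langle S_i,H_i-\sum_aB_{ia}\Gamma_a\rangle\le0$ for all $\Gamma$. Such a family solves System 2. ∎

**PROPOSITION 3.** *Let $\operatorname{rank}Dh(x)=l$. Let $\iota$ map a neighbourhood of $x$ smoothly into a Riemannian manifold, with $g\circ\iota=f$ and $k\circ\iota=h$ for smooth maps $g,k$. Suppose that at $\iota(x)$ we have $\operatorname{Hess}k_j=0$ for all $j$, and that $\iota(x)$ is a critical point of $\lambda g+\xi k$ for all $(\lambda,\xi)\in\Lambda(x)$. Then every matrix multiplier at $x$ satisfies*
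$$\sigma(S,T)=\sum_i\langle S_i,\iota^*\operatorname{Hess}g_i\rangle.\tag3$$
*If moreover all $\operatorname{Hess}g_i\succ0$ at $\iota(x)$, and either $D\iota(x)$ is injective or $x$ is nondegenerate, then* (M) *holds at $x$.*

*Proof.* The chain rule at a critical point gives
$$D^2L_{\lambda,\xi}(x)=\sum_i\lambda_i\,\iota^*\operatorname{Hess}g_i\tag4$$
for $(\lambda,\xi)\in\Lambda(x)$. By linearity, (4) holds on the span of $\Lambda(x)$.

For every $v$, the vector $(S_i[v],T_j[v])_{i,j}$ belongs to $\Lambda(x)$. By polarization, the vector of $(a,b)$-entries of $(S,T)$ belongs to the span of $\Lambda(x)$. Insert this vector into the $(a,b)$-entry of (4) and sum over $a,b$ to obtain (3).

If $x$ is nondegenerate, (4) forces $D\iota(x)$ to be injective. A nonzero matrix multiplier has some $S_i\ne0$ by (1), so the last assertion follows from (3). ∎

## 4. CONVEX LIFTS

We begin with an extension result of a known type; see Azagra and Mudarra [2]. Its proof uses the gluing argument of Ghomi [10].

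**PROPOSITION 4.** *Let $G:R^n\to R$ be smooth and let $E\subset R^n$ be compact. Suppose that $D^2G\succ0$ on $E$ and that $r_G(u,v)>0$ for distinct $u,v\in E$. Then $G$ agrees near $E$ with a smooth function $g$ satisfying $cI\preceq D^2g\preceq c^{-1}I$ on $R^n$ for some $c>0$.*

*Proof.* Let $E_\delta$ be the closed $\delta$-neighbourhood of $E$. There are $\delta,\gamma>0$ such that $r_G(u,v)\ge\gamma|v-u|^2$ for $u,v\in E_\delta$. This follows from the Hessian hypothesis for nearby pairs and from compactness for the remaining pairs. Put
$$\tilde G(v)=\max_{u\in E_\delta}\big(G(u)+DG(u)(v-u)+\gamma|v-u|^2\big).$$
Then $\tilde G=G$ on $E_\delta$, and $\tilde G-\gamma|\cdot|^2$ is convex and Lipschitz.

Each mollification $\tilde G_\varepsilon$ has a bounded Hessian that is at least $2\gamma I$. Also $\tilde G_\varepsilon\to G$ in $C^2$ on $E_{\delta/2}$. Take a cutoff $\chi$ supported in $E_{\delta/2}$ and equal to $1$ near $E$. For small $\varepsilon$, the function $g=\tilde G_\varepsilon+\chi(G-\tilde G_\varepsilon)$ has the required properties. ∎

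The next proposition turns information at individual points into a single lift. Let $\Psi=(h,\Phi):R^d\to R^{l+s}$ be smooth. Call $x\in\operatorname{int}X_0$ *admissible for* $\Psi$ if $Dh(x)$ has rank $l$ and there are a $d\times(l+s)$ matrix $N$ and $c>0$ with
$$e(x,y)-B(x)N\,r_\Psi(x,y)\ge c|y-x|^2\,\mathbf 1\qquad\forall y\in X_0.\tag5$$

**PROPOSITION 5.** (i) *If* (5) *holds at $x$, it holds at all nearby points with the same $N$ and with $c/2$ in place of $c$.*

(ii) *If every point of a compact set $P$ is admissible for $\Psi$, then $(f,h)$ has a Euclidean lift along $P$ in $R^{d+l+s+1}$.*

*Proof.* (i) The $i$th component of the left side of (5) is $E_i(x,y)[y-x]$ with $E_i$ continuous. Since $x$ is interior, (5) gives $E_i(x,x)\succeq cI$.

If the assertion failed, there would be an index $i$, points $x_n\to x$, and points $y_n\in X_0\setminus\{x_n\}$ such that $E_i(x_n,y_n)[v_n]<c/2$, where $v_n=(y_n-x_n)/|y_n-x_n|$. Pass to a subsequence with $y_n\to y$ and $v_n\to v$. Then $E_i(x,y)[v]\le c/2$. This contradicts (5) if $y\ne x$, and it contradicts $E_i(x,x)\succeq cI$ if $y=x$.

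(ii) The left side of (5) is affine in $N$. By (i) and a partition of unity, there are an open set $O$ with $P\subset O\subset\operatorname{int}X_0$, a smooth matrix function $N(x)$, and one constant $c>0$ such that $Dh$ has rank $l$ and (5) holds throughout $O$. Let $\chi$ be a cutoff with $0\le\chi\le1$, compactly supported in $O$ and equal to $1$ on $P$. Choose $\tau$ so large that
$$r_f(x,y)+\tau|y-x|^2\mathbf 1\ge c|y-x|^2\mathbf 1$$
for $x,y$ in a ball whose interior contains $X_0$.

Put $\Theta(y)=(\Psi(y),|y|^2)$ and $\iota(y)=(y,\Theta(y))$. Define a smooth $m\times(l+s+1)$ matrix function by
$$b=\Big(\chi\big[(Df\,J,\,0)+BN\big],\ -(1-\chi)\tau\mathbf 1\Big),$$
where the term containing $\chi$ is zero outside $O$. Let $b_i$ be its rows. For a constant $A>0$, set
$$G_i(y,w)=f_i(y)+b_i(y)\big(w-\Theta(y)\big)+A|w-\Theta(y)|^2.$$
Then $G_i\circ\iota=f_i$, and
$$DG_i(\iota(x))(v,\omega)=Df_i(x)v+b_i(x)\big(\omega-D\Theta(x)v\big).\tag6$$
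Consequently, for $x,y\in X_0$,
$$\begin{aligned}r_G(\iota(x),\iota(y))&=r_f(x,y)-b(x)r_\Theta(x,y)\\&=\chi(x)\big(e(x,y)-B(x)N(x)r_\Psi(x,y)\big)+(1-\chi(x))\big(r_f(x,y)+\tau|y-x|^2\mathbf 1\big)\\&\ge c|y-x|^2\mathbf 1.\end{aligned}$$

For fixed $x\in X_0$ this inequality also holds for all $y$ near $x$, because $\chi$ is supported in $\operatorname{int}X_0$. Hence $D^2G_i(\iota(x))$ is positive definite on the tangent space $\{(v,D\Theta(x)v)\}$. The term containing $A$ contributes $2A|\omega-D\Theta(x)v|^2$ to this Hessian. By compactness, for large $A$ we have $D^2G_i\succ0$ on $\iota(X_0)$.

Proposition 4, with $E=\iota(X_0)$, now gives strongly convex functions $g_i$ with bounded Hessians that agree with $G_i$ near $\iota(X_0)$. Let $k(y,w)$ consist of the first $l$ coordinates of $w$. Then $k$ is linear and $k\circ\iota=h$.

Finally, let $x\in P$ and $(\lambda,\xi)\in\Lambda(x)$. By (1), $\lambda b(x)=(-\xi,0,0)$. Thus (6) gives
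$$D(\lambda g+\xi k)(\iota(x))(v,\omega)=\big(\lambda Df(x)+\xi Dh(x)\big)v=0.$$
Since $\lambda g+\xi k$ is convex, $\iota(x)$ minimizes it. ∎

**THEOREM 1** (Convex Lifting Theorem). *Let $P$ be a compact set of nondegenerate points. The following are equivalent:*

(i) (M) *holds at every point of $P$.*

(ii) *Near each point of $P$ there are smooth coordinates in which all $f_i$ are strongly convex and $h$ is affine.*

(iii) *$(f,h)$ has a Euclidean lift along $P$.*

(iv) *$(f,h)$ has a Riemannian lift along $P$.*

*Proof.* Clearly (iii) implies (iv). By Proposition 3, each of (ii) and (iv) implies (i).

Assume (i) and fix $x\in P$. We construct a smooth $\varphi:R^d\to R^d$ and $c>0$ with
$$\varphi(x)=0,\qquad D\varphi(x)=0,\qquad e(x,y)-B(x)\varphi(y)\ge c|y-x|^2\mathbf 1\quad\forall y\in X_0.\tag7$$
By Proposition 2, System 1 has a solution $\Gamma$. By Taylor's formula, the map $\varphi^0(y)=\frac12(\Gamma_a[y-x])_{a=1}^d$ satisfies (7) for $y$ in a neighbourhood of $x$.

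Next let $y_0\in X_0\setminus\{x\}$. There is $z\in R^d$ with $e(x,y_0)-B(x)z>0$. Otherwise, separation would give a nonzero $\lambda\ge0$ with $\lambda B(x)=0$ and $\lambda e(x,y_0)\le0$. By (1) and (2), this contradicts the nondegeneracy of $x$. The same constant $z$ works on a neighbourhood of $y_0$ whose closure omits $x$.

Finitely many of these neighbourhoods, together with the neighbourhood of $x$, cover $X_0$. A subordinate partition of unity combines $\varphi^0$ and the constants into a map $\varphi$ satisfying (7).

To prove (ii), put
$$\eta(y)=y-x+J(x)r_h(x,y)+\Pi(x)\varphi(y).$$
Then $\eta(x)=0$ and $D\eta(x)=I$, and
$$h(y)=h(x)+Dh(x)\eta(y),\qquad f(y)=f(x)+Df(x)\eta(y)+e(x,y)-B(x)\varphi(y).$$
In the coordinates $\eta$, the map $h$ is affine. By (7), each $f_i$ has a positive definite Hessian at the origin of these coordinates, hence also nearby.

To prove (iii), note that $r_\varphi(x,y)=\varphi(y)$. Thus (7) says that $x$ is admissible for $(h,\varphi)$. By Proposition 5(i), so are all nearby points. Cover $P$ by finitely many such neighbourhoods, with maps $\varphi_1,\dots,\varphi_t$. Every point of $P$ is admissible for $\Psi=(h,\varphi_1,\dots,\varphi_t)$, and Proposition 5(ii) gives the lift. ∎

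Without equality constraints, one lift represents the problem for all right-hand sides.

**COROLLARY 1.** *Assume* (R). *Then* (M) *holds on $P_f$ if and only if there are $n$, a smooth embedding $\iota:R^d\to R^n$, and smooth strongly convex functions $g_1,\dots,g_m$ on $R^n$ such that*
$$g\circ\iota=f\ \text{ on }X_0,\qquad K(g)=K(f).$$
*In that case the two problems have the same Lagrangian dual function, and the weak efficient points of $g$ are exactly the points of $\iota(P_f)$.*

*Proof.* If (M) holds on $P_f$, Theorem 1 gives a Euclidean lift along $P_f$. Then $K(g)\supset K(f)$, and $\min\lambda g=\min\lambda f$ for every $\lambda\ge0$. Since $K(f)$ is closed and convex, $K(g)=K(f)$.

Conversely, $K(g)=K(f)$ implies that $\iota(x)$ minimizes $\lambda g$ whenever $x$ minimizes $\lambda f$. So Proposition 3 applies on $P_f$.

The weak efficient points of the convex map $g$ are the minimizers of the functions $\lambda g$, $0\ne\lambda\ge0$. These minimizers are unique, so they are the points $\iota(x(\lambda))$. ∎

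**COROLLARY 2.** *Let $l=0$ and let each $f_i$ be coercive on $R^d$. If* (M) *holds at every point of $R^d$, then for every sufficiently large ball $X_0$ the map $f$ satisfies* (R) *and has a model as in Corollary 1. This applies in particular if all $f_i$ have positive definite Hessians for some Riemannian metric on $R^d$.*

*Proof.* By (M) and Remark 1, each $\lambda f$ has exactly one critical point, with positive definite Hessian. These points satisfy $\min_if_i(x)\le\max_if_i(0)$, so they form a bounded set. Hence (R) holds on large balls, and Corollary 1 applies. The last assertion follows from Proposition 3 with $\iota$ the identity. ∎

*Remark 2.* The dimension $n$ cannot be bounded in terms of $d$ alone. Let $f_i$ be the squared distances in the hyperbolic plane to $m$ equally spaced points $z_i$ on a circle of large radius $\rho$. Then $\operatorname{dist}(z_i,z_j)\ge2\rho-c_m$ for $i\ne j$, with $c_m$ independent of $\rho$, and Corollary 2 applies.

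Let $g$ be convex on $R^n$ with $K(g)=K(f)$. Choose $u_i$ with $g(u_i)\le f(z_i)$, and put $U=\operatorname{conv}\{u_1,\dots,u_m\}$. On $U_i=u_i+\frac15(U-u_i)\subset U$ we have $g_i\le4\rho^2/5$. A common point of $U_i$ and $U_j$ would give $\operatorname{dist}(z_i,z_j)\le4\rho/\sqrt5$, which is false for large $\rho$. Comparing volumes in the affine hull of $U$, as Danzer and Grünbaum [7] do, gives $m\le5^n$.

## 5. SIMPLICIAL MULTIPLIER CONES

We now determine when (M) follows from nondegeneracy and first-order information.

**THEOREM 2.** *Let $P$ be a compact set of nondegenerate points, and suppose that $\Lambda(x)$ is simplicial for every $x\in P$. Then $(f,h)$ has a Euclidean lift along $P$ in $R^{d+m+l+1}$. The hypothesis on $\Lambda(x)$ holds if its dimension is at most two. It holds for all $d$ and $l$ if $m\le3$.*

*Proof.* Fix $x\in P$ and write $B=B(x)$. By (1), $\Lambda(x)$ is linearly isomorphic to $\Lambda_0=\{\lambda\ge0:\lambda B=0\}$. Let $\lambda^1,\dots,\lambda^t$ be linearly independent generators of $\Lambda_0$. Put
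$$\Sigma=\operatorname{cl}\{e(x,y)/|y-x|^2:y\in X_0\setminus\{x\}\}.$$
This set is compact. By (2) and nondegeneracy, each $\lambda^j$ is strictly positive on $\Sigma$. Hence the convex cone $\mathcal C$ generated by $\Sigma$ is closed, and its dual cone $\mathcal C^+$ has nonempty interior.

We claim that there is a $d\times m$ matrix $N'$ with $(I-BN')z>0$ for all $z\in\Sigma$. Otherwise, separate the affine set of matrices $I-BN'$ from the open cone of matrices whose rows lie in $\operatorname{int}\mathcal C^+$. This gives a nonzero $m\times m$ matrix $Z$ whose rows lie in $\mathcal C$, with
$$B^TZ=0,\qquad\operatorname{tr}Z\le0.$$
For $w\in\mathcal C^+$ we then have $(Zw)^T\in\Lambda_0$. Since $\mathcal C^+$ spans $R^m$, there are vectors $z^j$, not all zero, with
$$(Zw)^T=\sum_j(z^j\cdot w)\lambda^j\qquad\forall w\in R^m.$$
The generators are independent, so $z^j\cdot w\ge0$ on $\mathcal C^+$. Thus $z^j\in\mathcal C$, and $\operatorname{tr}Z=\sum_j\lambda^jz^j>0$. This contradiction proves the claim.

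The vector $e(x,y)$ is a linear function of $r_{(h,f)}(x,y)$. Hence the claim shows that $x$ is admissible for $\Psi=(h,f)$, and Proposition 5(ii) gives the lift.

Finally, closed pointed cones of dimension at most two are simplicial. If $m\le3$, then $\Lambda_0$ is either such a cone or all of $R^3_+$. ∎

For the converse, we need to realize second-order data by a globally convexlike problem.

**PROPOSITION 6.** *Let $p_i\in R^d$ and symmetric matrices $H_i$ be given. Suppose that $\sum\lambda_iH_i\succ0$ whenever $0\ne\lambda\ge0$ and $\sum\lambda_ip_i=0$. For all large $A$, the polynomials*
$$f_i(x)=p_i\cdot x+\tfrac12H_i[x]+A|x|^4\tag8$$
*satisfy* (R) *on the closed unit ball. Moreover, each $\lambda f$, $0\ne\lambda\ge0$, has only one critical point in $R^d$.*

*Proof.* Normalize $\sum\lambda_i=1$, and write $p_\lambda=\sum\lambda_ip_i$ and $H_\lambda=\sum\lambda_iH_i$. By compactness there is $\delta>0$ such that $|p_\lambda|<\delta$ implies $H_\lambda\succ0$. Put $\kappa=\max_i\|H_i\|$. We have
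$$D^2(\lambda f)(x)\succeq H_\lambda+4A|x|^2I.$$
If this Hessian is not positive definite, then $|p_\lambda|\ge\delta$ and $4A|x|^2\le\kappa$. In that case
$$|\nabla(\lambda f)(x)|\ge\delta-2\kappa|x|\ge\delta-\kappa\sqrt{\kappa/A}>0$$
for large $A$. So all critical points have positive definite Hessians. For large $A$ they lie in the open unit ball, and Remark 1 completes the proof. ∎

We use the following theorem of Aubrun, Lami, Palazuelos, and Plávala [1]. Let $C_1,C_2$ be closed, pointed, generating convex cones in finite-dimensional spaces. The closed cone generated by the tensors $c_1\otimes c_2$ is contained in the cone of tensors that are nonnegative on all products of dual elements. These two cones are equal only if $C_1$ or $C_2$ is simplicial.

**THEOREM 3.** *Let $d\ge2$ and $p_1,\dots,p_m\in R^d$. Suppose that $\Lambda=\{\lambda\ge0:\sum\lambda_ip_i=0\}$ is not simplicial. Then there are quartic polynomials with $\nabla f_i(0)=p_i$ which satisfy* (R), *and hence* (S), *on the unit ball, and for which $0\in P_f$ has a matrix multiplier of negative value. In particular, $f$ has no Riemannian lift along $\{0\}$.*

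*Proof.* Take for $C_1$ the positive semidefinite cone, which is not simplicial, and for $C_2$ the cone $\Lambda$ in its span. The larger tensor cone consists of the families $(S_i)$ with $(S_i[v])_i\in\Lambda$ for all $v$. These are the matrix multipliers. The smaller cone is generated by the families $(\lambda_ivv^T)$ with $\lambda\in\Lambda$.

By [1], some matrix multiplier $S$ lies outside the smaller cone. Separation gives matrices $H_i$ with $\sum\langle S_i,H_i\rangle<0$ and $\sum\lambda_iH_i\succeq0$ on $\Lambda$. Add a small positive multiple of $I$ to every $H_i$, and apply Proposition 6. For nonzero $\lambda\in\Lambda$, the origin is the unique critical point of $\lambda f$, so $0\in P_f$. The last assertion follows from Theorem 1. ∎

**EXAMPLE 1.** Write $x=(s,t)$ and $\psi=A(s^2+t^2)^2$, with $A$ large. Let
$$\begin{aligned}f_1&=s+7s^2-t^2+\psi,&f_2&=s-s^2+7t^2+\psi,\\f_3&=-s+3s^2+8st+3t^2+\psi,&f_4&=-s+3s^2-8st+3t^2+\psi.\end{aligned}$$
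The cone $\Lambda(0)$ is given by $\lambda\ge0$ and $\lambda_1+\lambda_2=\lambda_3+\lambda_4$. Its four extreme rays give the quadratic forms $10s^2\pm8st+2t^2$ and $2s^2\pm8st+10t^2$, all positive definite. By Proposition 6, (R) holds. However, the matrices
$$S_1=\begin{pmatrix}0&0\\0&2\end{pmatrix},\quad S_2=\begin{pmatrix}2&0\\0&0\end{pmatrix},\quad S_3=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad S_4=\begin{pmatrix}1&1\\1&1\end{pmatrix}$$
satisfy $S_1+S_2=S_3+S_4$. They form a matrix multiplier at $0$ of value $-16$.

Thus the bound $m\le3$ in Theorem 2 is sharp. By (3), no Riemannian metric near the origin makes these four functions geodesically convex, even in the nonstrict sense.

*Remark 3.* At a nondegenerate point, separation gives for each direction $v\ne0$ a vector $\gamma(v)$ with $H_i[v]>(B\gamma(v))_i$ for all $i$. System 1 requires $\gamma$ to be quadratic in $v$, as it is when it comes from Christoffel symbols. A gap of the same kind separates the matrix cube problem from its semidefinite relaxation in Ben-Tal and Nemirovski [3].

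## 6. VALUE FUNCTIONS

A lift contains a copy of the original variables. We now drop this requirement and ask only for the same upper image.

**THEOREM 4.** *Let $l=0$. Let $\bar x$ be a nondegenerate point such that $Df(\bar x)$ has rank $d$ and $\Lambda(\bar x)$ contains a strictly positive vector $\bar\lambda$. Suppose that $K(f)$ coincides near $f(\bar x)$ with $K(g)$, where either*

(i) *the $g_i$ are strongly convex functions with Lipschitz gradients on a Hilbert space, or*

(ii) *the $g_i$ are smooth functions with positive definite Hessians on a complete connected Riemannian manifold.*

*Then* (M) *holds at $\bar x$.*

*Proof.* For $x$ near $\bar x$, the space $\mathcal N(x)=\{\lambda\in R^m:\lambda Df(x)=0\}$ has constant dimension. Its orthogonal projection $\pi(x)$ therefore depends smoothly on $x$. Put $\lambda(x)=\pi(x)\bar\lambda$, which is strictly positive for $x$ near $\bar x$.

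For $\lambda$ near $\bar\lambda$, the function $\lambda f$ is strictly convex on a fixed small ball about $\bar x$, and its minimizers on $X_0$ lie in that ball. Hence there is a neighbourhood $U$ of $\bar x$ such that each $x\in U$ minimizes $\lambda f$ for all $\lambda$ in a relatively open subset of $\mathcal N(x)$ containing $\lambda(x)$.

In both cases $K(g)$ is convex. After shrinking $U$, these vectors $\lambda$ therefore support $K(g)$ at $f(x)$. Choose $u(x)$ with $g(u(x))\le f(x)$. Since $\lambda(x)>0$, equality holds. Moreover, $u(x)$ minimizes $\lambda g$ for all the above $\lambda$, and these span $\mathcal N(x)$. Thus
$$g(u(x))=f(x),\qquad\sum_i\lambda_i\nabla g_i(u(x))=0\quad\forall\lambda\in\mathcal N(x).\tag9$$

In case (ii), $u(x)$ is the unique critical point of $\lambda(x)g$. It is smooth in $x$ by the implicit function theorem, and Proposition 3 finishes the proof.

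In case (i), strong convexity gives constants $c,c'>0$ with
$$c|u(y)-u(x)|^2\le\lambda(x)\big(f(y)-f(x)\big)\le c'|y-x|^2\qquad(x,y\in U).$$
So $u$ and $a_i=\nabla g_i\circ u$ are Lipschitz. Lipschitz maps from $R^d$ into a Hilbert space are differentiable almost everywhere [5, Chapter 6]. At a point $x$ where $u$ and all $a_i$ are differentiable, define symmetric matrices $W_i$ by
$$W_i[v]=\langle Da_i(x)v,\,Du(x)v\rangle.$$

By (9), $Df_i(x)v=\langle a_i(x),Du(x)v\rangle$. The $a_i$ are bounded and $Df$ is uniformly injective near $\bar x$. Hence $|Du(x)v|$ is at least a fixed positive multiple of $|v|$. Strong monotonicity of $\nabla g_i$ now gives $W_i\succeq\gamma I$, with $\gamma>0$ independent of $x$.

For $\lambda\in\mathcal N(x)$, put $\nu(y)=\pi(y)\lambda$. Differentiate the identities $\sum\nu_i(y)a_i(y)=0$ and $\sum\nu_i(y)Df_i(y)=0$ at $x$ in the direction $v$. Pair the first with $Du(x)v$ and the second with $v$. This gives
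$$\sum_i\lambda_iW_i[v]=-\sum_i(D\nu_i(x)v)\,Df_i(x)v=\sum_i\lambda_iD^2f_i(x)[v].$$
Each vector of entries of a matrix multiplier $S$ at $x$ lies in $\mathcal N(x)$. Therefore
$$\sum_i\langle S_i,D^2f_i(x)\rangle=\sum_i\langle S_i,W_i\rangle\ge\gamma\sum_i\operatorname{tr}S_i.\tag{10}$$

Finally, let $S$ be a matrix multiplier at $\bar x$, and let $\varepsilon>0$. Apply $\pi(x)$ entry by entry to the positive definite family $(S_i+\varepsilon\bar\lambda_iI)_i$. For $x$ near $\bar x$, the result is a matrix multiplier at $x$. Let $x\to\bar x$ through points where (10) holds, and then let $\varepsilon\to0$. We obtain (10) at $\bar x$, which proves (M). ∎

**EXAMPLE 2.** Let $f_1,\dots,f_4$ be the polynomials of Example 1 with $t$ subtracted from each, and let $f_5=t+\psi$. The cone $\Lambda(0)$ is given by
$$\lambda\ge0,\qquad\lambda_1+\lambda_2=\lambda_3+\lambda_4,\qquad\lambda_5=\lambda_1+\lambda_2+\lambda_3+\lambda_4.$$
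For large $A$, Proposition 6 again gives (R). The matrix $Df(0)$ has rank two, and $(1,1,1,1,4)\in\Lambda(0)$. The matrices $S_1,\dots,S_4$ above, together with $S_5=4I$, form a matrix multiplier of value $-16$.

Consequently, the program
$$\min f_5(x)\quad\text{s.t.}\quad f_i(x)\le b_i\ \ (1\le i\le4),\quad|x|\le1$$
satisfies (A1) stably. It has a Lagrange multiplier and no duality gap whenever Slater's condition holds, as it does at $b=0$. Yet its value function is not that of any program with data of type (i) or (ii) in Theorem 4.

Our last result shows that the obstruction also survives approximation.

**COROLLARY 3.** *Let $f$ be as in Example 2. For each $\kappa\ge1$ there is $\varepsilon>0$ with the following property. If $g_1,\dots,g_5$ are functions on any Hilbert space that are $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradients for some $\mu>0$, then the Hausdorff distance between $K(g)$ and $K(f)$ is at least $\varepsilon$.*

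*Proof.* Suppose that the distance tends to zero for a sequence $g^n$ of such maps. Rescale and translate their variables so that $\mu=1$ and $g^n(0)\le f(0)+\mathbf 1$. The functions $g_i^n$ are uniformly bounded below. Hence their values at $0$ are bounded, and so are their gradients, because
$$|\nabla g_i^n(0)|^2\le2\kappa\big(g_i^n(0)-\inf g_i^n\big).$$
They are therefore uniformly Lipschitz on bounded sets, and their sublevel sets at any fixed level are uniformly bounded.

On an ultraproduct of the Hilbert spaces, which is again a Hilbert space, define $g((u_n))=\lim g^n(u_n)$ along the ultrafilter. The convexity of $g_i^n-\frac12|\cdot|^2$ and of $\frac\kappa2|\cdot|^2-g_i^n$ passes to the limit. Thus the $g_i$ are strongly convex with Lipschitz gradients.

Closedness of $K(f)$ gives $K(g)\subset K(f)$. The uniform bound on the sublevel sets gives the reverse inclusion. This contradicts Theorem 4 and Example 2. ∎
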